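# ROTATING WAVES ON THE CIRCLE AND THE WORST-CASE EXPONENT 2/3 FOR BILEVEL TRAINING OF REGULAR REPULSIVE ATTENTION FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the learning rate can speed up the simultaneous evolution of tokens and parameters in repulsive mean-field self-attention. The known bound on the time-averaged squared loss gradient is $O(T^{-1/2}\log T)$. It assumes density and Sobolev bounds along the flow, and a gradient error controlled by the square root of the energy gap. Under these assumptions, for a bounded Lipschitz $C^1$ family of uniformly positive-definite interactions, we prove the bound $O(T^{-2/3}\log^3T)$ in every dimension.

The exponent $2/3$ is optimal in this class. For every prescribed positive $C^1$ schedule and every large horizon $T$, we construct a problem on the circle that satisfies the assumptions on $[0,T]$ with absolute constants and has error at least $T^{-2/3-o(1)}$. For schedules $\eta_0(1+t)^{-\delta}$, $0<\delta<1$, the worst-case exponent on the circle is exactly $\min(2\delta,1-\delta)$. The lower bounds come from exact rotating solutions of the nonlinear attention equation, whose energy gap at angular speed $\omega$ is $\omega^{1+o(1)}$.

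## 1 INTRODUCTION

A deep stack of self-attention layers transports a distribution of tokens over the sphere (Geshkovski et al., 2025). When the query-key matrix $D$ is positive definite and the value matrix is $-D$, the tokens repel and an interaction energy decreases (Burger et al., 2025). Anonymous (2026) treats training in this model as a bilevel problem. The loss is defined at the token equilibrium, while the parameters move according to the current tokens. Under regularity and gradient-approximation assumptions, that work bounds the time-averaged squared gradient by $O(T^{-1/2}\log T)$, using a learning rate of order $t^{-1/2}$. Its experiments converge faster, and it gives no lower bound.

This leaves two questions. How far do the tokens fall behind an equilibrium that moves at speed $\omega$? And what is the best training rate that a schedule can guarantee in spite of this lag?

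We begin with the tokens. A strongly convex inner problem would lag by $O(\omega^2)$ in energy. For attention on the circle with a rotating anisotropy, we construct exact solutions with densities between $1/2$ and $3/2$ that lag by $\omega^{1+o(1)}$. In the other direction, we show in every dimension that along regular flows the sensitivity of the energy gap to the parameters is controlled, up to a logarithm, by the square root of the *dissipation*. The earlier analysis uses the square root of the gap, which can be much larger.

We then apply both results to training. A lag of order $\omega$ can hide a gradient of size $\sqrt\omega$. A loss with unit range can keep the slope $1/(\omega T)$ over the distance $\omega T$ travelled by the parameter. These scales meet at $\omega=T^{-2/3}$. We prove upper and lower bounds with this exponent. The upper bound adds a mild condition on the parametrization to the earlier assumptions. The lower bound is a finite-horizon statement on the circle, with a problem that depends on the schedule and the horizon.

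Section 2 fixes the model and assumptions. Section 3 treats the lag, and Section 4 the training rates. Sections 5 and 6 discuss earlier work and limitations. The longer proofs are in the appendices.

## 2 Background and problem setting

Let $S=\mathbb S^{d-1}$, $d\ge2$, with uniform probability measure $\nu$. For symmetric $D\succ0$ and a finite signed measure $\mu$, put

$$K_D(x,y)=e^{x^\top Dy},\qquad m_{D,\mu}=\int_SK_D(\cdot,y)\,d\mu(y),\qquad E_D(\mu)=\int_Sm_{D,\mu}\,d\mu .$$

**The equilibrium.** The energy has a unique minimizer $\mu_D^\star$ in $\mathcal P(S)$. We use the following description from Kachaiev et al. (2026, Theorems 6 and 8 and their proofs). Let $\pi_D$ be the exit distribution from the unit ball of $\sqrt2D^{-1}W_t$, where $W$ is a Brownian motion started at $0$ and killed at rate one. Then $\pi_D$ has a smooth positive density, and

$$m_{D,\pi_D}\equiv1\ \text{ on }S,\qquad \mu_D^\star=\frac{\pi_D}{\pi_D(S)},\qquad \int_Sf\,d\pi_D=v_f(0).\tag{1}$$

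Here $f$ is smooth, and $v_f$ solves $\operatorname{div}(D^{-2}\nabla v)=v$ in the ball with boundary values $f$.

**The training dynamics.** Let $\theta$ range over an open subset of $\mathbb R^r$, and write $\mu_\theta^\star=\mu^\star_{D_\theta}$. The loss $\mathcal L(\theta)=F(\mu_\theta^\star,\theta)$ is $C^1$, and the gradient representation $\mathcal I$ satisfies $\mathcal I(\mu_\theta^\star,\theta)=\nabla\mathcal L(\theta)$. Following Anonymous (2026), consider

$$\dot\theta_t=-\eta_t\mathcal I(\mu_t,\theta_t),\qquad \partial_t\mu_t=\operatorname{div}_S\big(\mu_t\nabla_S\log m_{D_{\theta_t},\mu_t}\big),\tag{2}$$

and measure progress by

$$G(T)=\frac1T\int_0^T\|\nabla\mathcal L(\theta_t)\|^2dt .$$

Since the equilibrium potential is constant, the energy gap is

$$h(\mu,\theta):=E_{D_\theta}(\mu)-E_{D_\theta}(\mu_\theta^\star)=E_{D_\theta}(\mu-\mu_\theta^\star).\tag{3}$$

The minimum energy is $C^1$ in $D$ by Danskin's theorem. Thus $h_t=h(\mu_t,\theta_t)$ satisfies

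$$\dot h_t=-J_t+\langle\partial_\theta h(\mu_t,\theta_t),\dot\theta_t\rangle,\qquad J_t=2\int_S\frac{|\nabla_Sm_t|^2}{m_t}\,d\mu_t,\qquad m_t=m_{D_{\theta_t},\mu_t}.\tag{4}$$

**Assumption 2.1.** *The solution of (2) exists on $[0,T]$, and the following hold.*

1. *The map $\theta\mapsto D_\theta$ is $C^1$ and $L_D$-Lipschitz in operator norm, with $\lambda\mathrm{Id}\preceq D_\theta\preceq\Lambda\mathrm{Id}$ and $\lambda>0$.*
2. *For $t\in[0,T]$, we have $\mu_t\ge c_0\nu$ with $c_0>0$, and $\|\mu_t-\mu^\star_{\theta_t}\|_{\dot H^{-1}(\nu)}^2\le B$.*
3. *For all $(\mu,\theta)$, we have $\|\mathcal I(\mu,\theta)-\nabla\mathcal L(\theta)\|\le C_{\mathcal I}\sqrt{h(\mu,\theta)}$. Also $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta_0$.*

Parts 2 and 3 come from Anonymous (2026, Assumptions 3.2 and 4.1). Our upper bound uses part 3 only along the trajectory. Part 1 holds in both examples of that work. It replaces their hypothesis $\|\partial_\theta h\|\le L\sqrt h$, which it implies (Section 3).

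As in their Proposition 3.3, part 2 and the identity $h_t=\int m_t\,d(\mu_t-\mu_{\theta_t}^\star)$ give

$$J_t\ge2c_0e^{-\Lambda}\|\nabla_Sm_t\|^2_{L^2(\nu)}\ge ah_t^2,\qquad a=2c_0e^{-\Lambda}/B.\tag{5}$$

## 3 Lag of the inner flow behind a moving equilibrium

We first bound the energy that a change of parameter can add to the gap.

**Lemma 3.1 (Sensitivity of the gap).** *Assume part 1 of Assumption 2.1, and let $C_0=4e^{e\Lambda}$. There is $C=C(d,\lambda,\Lambda,L_D)$ such that, for all $\mu\in\mathcal P(S)$ and all $\theta$, with $h=h(\mu,\theta)$,*

$$\|\partial_\theta h\|\le C\|\nabla_Sm_{D_\theta,\mu}\|_{L^2(\nu)}+Ch\log(C_0/h).\tag{6}$$

Appendix A proves this with a Rellich identity. By (5), the right side of (6) is at most a multiple of $\sqrt{J_t}$ along regular flows, up to the logarithm.

It is also at most $C\sqrt h$ for every $\mu$, because $m_{D_\theta,\mu-\mu_\theta^\star}$ has norm $\sqrt h$ in the reproducing kernel space of a smooth kernel. Hence Assumption 2.1 implies the hypotheses of Anonymous (2026, Theorem 4.2) on $[0,T]$, with dissipation exponent $\beta=2$.

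For the lower bound, let $d=2$ and identify points with angles. With $R_\theta$ the rotation by $\theta$, set

$$D_\theta=R_\theta\operatorname{diag}(1+\kappa,1-\kappa)R_\theta^\top.\tag{7}$$

**Theorem 3.2 (Rotating waves).** *There are absolute constants $\kappa_0\in(0,1]$ and $C,\omega_0>0$ with the following property. For each $\omega\in(0,\omega_0]$ there are $\kappa\in[\kappa_0/4,\kappa_0/2]$ and a smooth probability density $\rho^\omega$ such that*

$$\mu_t=\rho^\omega(\cdot-\omega t)\,\nu,\qquad\theta_t=\omega t$$

*solve the token equation in (2) for the family (7). Both $\rho^\omega$ and the density of $\mu_0^\star$ take values in $[1/2,3/2]$. The gap $h(\mu_t,\theta_t)$ equals a constant $h^\omega$, and*

$$\omega\exp\Big(-C\frac{\log(1/\omega)}{\log\log(1/\omega)}\Big)\le h^\omega\le C\omega.\tag{8}$$

**Discussion of the mechanism.** On the circle, a wave has velocity $\omega(1-\mathrm{const}/\rho^\omega)$. To leading order in $\kappa$, the Fourier coefficients of the reciprocal equilibrium density decay only geometrically. Those of an attention potential decay factorially. The wave must therefore differ from equilibrium at or below the frequency where the kernel eigenvalues fall to about $\omega$. Appendix B makes this precise and constructs the waves with estimates uniform in $\omega$.

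## 4 Sharp exponents for the training dynamics

Lemma 3.1 lets us give the energy gap a weight of nearly $1/\eta_t$ in the Lyapunov function. The error term $\int\eta_t^2$ of Anonymous (2026) then becomes $\int\eta_t^3$, up to logarithms.

**Theorem 4.1 (Upper bound).** *Suppose that Assumption 2.1 holds and $\eta_t=\eta_0(1+t)^{-\delta}$ with $0\le\delta<1$. Then*

$$G(T)\le\frac{C}{T\eta_T}\Big[\Delta_0+\frac1{(1-\delta)\eta_0}+\int_0^T\eta_t^3\log^2(e+t)\,dt\Big],\tag{9}$$

*where $C$ depends only on $d,\lambda,\Lambda,L_D,c_0,B,C_{\mathcal I}$. In particular,*

$$G(T)=\begin{cases}O(T^{-2\delta}\log^2T),&0<\delta<1/3,\\ O(T^{-2/3}\log^3T),&\delta=1/3,\\ O(T^{-(1-\delta)}),&1/3<\delta<1.\end{cases}$$

*If $\eta_t\equiv\eta$ and the assumption holds for all time, then $\limsup_{T\to\infty}G(T)\le C\eta^2\log^2(e+\eta^{-2})$.*

The proof is in Appendix C.

A *problem* consists of $D_\theta$, $F$, $\mathcal I$ and the initial data. Call it *admissible* for a schedule $\eta$ on $[0,T]$ if $d=2$, $r=1$, and Assumption 2.1 holds with

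$$\lambda=c_0=\tfrac12,\qquad\Lambda=2,\qquad L_D=B=C_{\mathcal I}=\Delta_0=1 .$$

Let $\mathcal R_T(\eta)$ be the supremum of $G(T)$ over admissible problems.

**Theorem 4.2 (Lower bound).** *For each $\varepsilon>0$ there are $c,T_0>0$ such that the following hold.*

*(a) For every $T\ge T_0$ and every positive $C^1$ schedule on $[0,T]$, with $\underline\eta=\min\{1,\min_t\eta_t\}$,*

$$\mathcal R_T(\eta)\ge c\max\Big\{T^{-2/3-\varepsilon},\ \frac1{T^2}\int_0^T\frac{dt}{\eta_t},\ \underline\eta^{\,2+\varepsilon}\Big\}.\tag{10}$$

*(b) For every constant learning rate $\eta\in(0,1]$ there is a problem, admissible for all time, such that $(\mu_t,D_{\theta_t},\mathcal L'(\theta_t))$ is periodic and $G(T)\ge c\eta^{2+\varepsilon}$ for all $T>0$.*

*Proof.* **Step 1: a wave as a training trajectory.** Take a wave from Theorem 3.2. Let $\mathcal L:\mathbb R\to\mathbb R$ have a Lipschitz derivative, with $\mathcal L(0)-\inf\mathcal L\le1$ and

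$$\big|\mathcal L'(\omega t)+\omega/\eta_t\big|\le\sqrt{h^\omega}\qquad(0\le t\le T).\tag{11}$$

We construct an admissible problem with this loss and with $\theta_t=\omega t$. Put $\sigma=\rho^\omega\nu-\mu_0^\star$ and

$$z_\theta(\mu)=(h^\omega)^{-1/2}\int_S m_{D_0,\sigma}(x-\theta)\,d\mu(x).$$

The equilibrium potential is constant and $\sigma$ has mass zero, so $z_\theta(\mu_\theta^\star)=0$. Cauchy–Schwarz for the kernel and (3) give $|z_\theta(\mu)|\le\sqrt{h(\mu,\theta)}$ for every $\mu$. Along the wave, $z_{\omega t}(\mu_t)=\sqrt{h^\omega}$.

Define $\phi(\omega t)=-(\mathcal L'(\omega t)+\omega/\eta_t)/\sqrt{h^\omega}$, and extend $\phi$ continuously by constants outside $[0,\omega T]$. By (11), $|\phi|\le1$. Set

$$F(\mu,\theta)=\mathcal L(\theta)+z_\theta(\mu)\int_0^\theta\phi,\qquad \mathcal I(\mu,\theta)=\mathcal L'(\theta)+\phi(\theta)z_\theta(\mu).$$

Then $F(\mu_\theta^\star,\theta)=\mathcal L(\theta)$, and part 3 of Assumption 2.1 holds. Along the wave, $-\eta_t\mathcal I=\omega$, so the wave solves (2) from $(\rho^\omega\nu,0)$. It is the only solution, since both velocities are Lipschitz in $(x,\mu,\theta)$, with the distance $W_1$ on measures.

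Part 1 holds because $\kappa\le1/2$ and $\|\partial_\theta D_\theta\|_{\rm op}=2\kappa$. Part 2 holds because $\rho^\omega\ge1/2$ and $\|\sigma\|_{\dot H^{-1}}\le\|d\sigma/d\nu\|_{L^2}\le1$.

For the remaining steps, fix $\xi\in(0,1)$ with

$$\frac{2+2\xi}{3+\xi}\le\frac23+\varepsilon,\qquad\frac{2+2\xi}{1-\xi}\le2+\varepsilon .$$

By (8), there is $\omega_1\le\min(1,\omega_0)$ such that $b(\omega):=\omega^{(1+\xi)/2}\le\sqrt{h^\omega}$ for $\omega\le\omega_1$.

**Step 2: a long descent.** Let $\omega>0$ be the solution of

$$\omega\,b(\omega)\,T+\omega^2\int_0^T\frac{dt}{\eta_t}=\frac12.\tag{12}$$

Then $\omega\le T^{-2/(3+\xi)}$, which is at most $\omega_1$ for $T\ge T_0$. Define

$$\mathcal L'(\omega t)=-b(\omega)-\omega/\eta_t\qquad(0\le t\le T).$$

This satisfies (11), and (12) gives $\mathcal L(0)-\mathcal L(\omega T)=1/2$. Extend $\mathcal L'$ as a constant to the left. To the right, let it rise linearly to zero over an interval of length $1/|\mathcal L'(\omega T)|$ and then stay zero. Thus $\mathcal L(0)-\inf\mathcal L=1$, and Step 1 applies. By Cauchy–Schwarz,

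$$G(T)\ge\Big(\frac1T\int_0^T|\mathcal L'(\omega t)|\,dt\Big)^2=\frac1{4\omega^2T^2}.$$

The bounds $\omega\le T^{-2/(3+\xi)}$ and $\omega^2\int_0^T\eta_t^{-1}dt\le1/2$ give the first two terms of (10).

**Step 3: a periodic loss.** Take

$$\omega=\min\{\omega_1,(\underline\eta/2)^{2/(1-\xi)}\},\qquad\mathcal L(\theta)=\tfrac12b(\omega)\sin\theta .$$

Then $\omega/\eta_t\le b(\omega)/2$, so (11) holds. The average of $\cos^2$ over any interval $[0,s]$ is at least $1/4$. Hence

$$G(T)\ge b(\omega)^2/16\ge c\,\underline\eta^{\,2+\varepsilon}.$$

This completes (a). For constant $\eta$, the formula for $\phi$ defines a periodic function on all of $\mathbb R$. The construction is then valid for all time, which proves (b). □

Combining the two theorems gives the exact exponents.

**Corollary 4.3.** *For fixed $\eta_0>0$ and $0<\delta<1$, the schedule $\eta_t=\eta_0(1+t)^{-\delta}$ satisfies*

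$$\mathcal R_T(\eta)=T^{-\min(2\delta,\,1-\delta)+o(1)}.$$

*Over all positive $C^1$ schedules, including those that depend on $T$, we have $\inf_\eta\mathcal R_T(\eta)=T^{-2/3+o(1)}$.*

The exponent $\min(\delta,1-\delta)$ of Anonymous (2026) is therefore sharp in this class exactly when $\delta\ge1/2$. The schedule $\delta=1/2$ selected there has worst-case exponent $1/2$, and the best choice is $\delta=1/3$.

**Discussion of the hard problems.** The objective $F$ is affine in $\mu$, and

$$\mathcal I(\mu,\theta)=\frac{d}{ds}F\big((R_s)_\#\mu,\theta+s\big)\Big|_{s=0}.$$

This rule also produces the gradient representation for rotating anisotropy in Anonymous (2026, Appendix E).

For the power schedules, the losses have derivatives that are Lipschitz uniformly in $T\ge1$. This is clear in Step 3. In Step 2, $|\mathcal L''|=|(1/\eta)'|\le1/\eta_0$ on $[0,\omega T]$. Concavity of $1/\eta_t$ and (12) give $(\omega/\eta_T)^2\le1/(T\eta_T)\le2/\eta_0$, which bounds the curvature $|\mathcal L'(\omega T)|^2$ of the extension.

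## 5 Related work

The model, the bilevel formulation and the rotating-anisotropy family are those of Anonymous (2026), which is the closest earlier work.

**Attention equilibria and rotating states.** Kachaiev et al. (2026) prove the full-support conjecture of Burger et al. (2025). Their elliptic description (1) enters both of our results on the inner flow, and they also use Mathieu expansions on the circle. Lin & Chang (2026) obtain rotating states from a fixed antisymmetric part of $D$, with value matrix $-\mathrm{Id}$. Our matrices are symmetric, and the rotation is driven by training.

**Kernel flows with a fixed target.** The duality argument behind (5) goes back to Arbel et al. (2019). Chizat et al. (2026) prove rates for Riesz kernels. Lin & Rigollet (2026) prove $o(1/t)$ energy decay for Wasserstein flows of nonnegative kernels diagonal in a Laplace eigenbasis. They show sharpness for the linearized flow, and for the nonlinear flow with suitable inverse fractional Laplacian kernels. Theorem 3.2 concerns a moving, nonuniform target and the nonlinear softmax flow.

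**Single-loop and two-timescale methods.** Combining the outer loss with an inner gap follows Marion et al. (2025) and Anonymous (2026). Lee et al. (2026) analyze continuous-time bilevel dynamics under strong convexity or gradient error bounds. For contractive fast dynamics, Sarkar & Aggarwal (2026) discuss the lag behind a moving target, and Lamouri et al. (2026) give an example in which that lag sustains the motion of the slow variable. Choosing a hard instance after the method is standard in complexity theory (Nemirovski & Yudin, 1983).

## 6 Conclusion

Repulsive attention on the circle admits regular waves whose energy lag is nearly linear in their speed. Under Assumption 2.1, this lag fixes the best worst-case training exponent at $2/3$. The learning rate $\eta_0(1+t)^{-1/3}$ attains that exponent in every dimension.

**Limitations.** The upper bound remains conditional on regularity along the trajectory. The lower bounds are proved for $d=2$ and prescribed schedules, and they match the upper bound up to $T^{o(1)}$. Except in Theorem 4.2(b), the hard problem depends on $T$, and its regularity is verified on $[0,T]$ only. The objectives are adversarial, so particular objectives may converge faster. We make no claim about the stability of the waves.

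## REFERENCES

Anonymous. Convergence of mean-field transformers and bilevel training dynamics in the repulsive regime. Under review at ICLR 2027, 2026.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

M. Burger, S. Kabri, Y. Korolev, T. Roith, and L. Weigand. Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. *Phil. Trans. R. Soc. A*, 383:20240233, 2025.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62:427–479, 2025.

O. Kachaiev, M. Burger, S. Kabri, Y. Korolev, and T. Roith. Equilibrium measures for anisotropic exponential interaction energies with applications to transformers. arXiv:2611.19518, 2026.

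D. R. Lamouri, D. Baudry, and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

H. Lee, J. Kwon, and D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.

M. Lin and W. Chang. From rest to rotation: Antisymmetric attention creates rotating steady states in mean-field transformer dynamics. arXiv:2612.10548, 2026.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

P. Marion, A. Korba, P. Bartlett, M. Blondel, V. De Bortoli, A. Doucet, F. Llinares-López, C. Paquette, and Q. Berthet. Implicit diffusion: Efficient optimization through stochastic sampling. *AISTATS*, 2025.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

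D. Sarkar and V. Aggarwal. Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414, 2026.

## A PROOF OF LEMMA 3.1

Write $D=D_\theta$, $\mu^\star=\mu_\theta^\star$ and $\sigma=\mu-\mu^\star$. Constants depend only on $d,\lambda,\Lambda,L_D$.

**A bound on the equilibrium density.** The image of $\pi_D$ under $D$ is dominated by the harmonic measure, seen from $0$, of the ellipsoid bounded by $DS$. At a boundary point $y$, the Poisson kernel of this convex domain is at most that of the tangent half-space. It is thus at most $c_d|y|^{1-d}\le c_d\lambda^{1-d}$. The surface Jacobian of $D$ is at most $\Lambda^{d-1}$, and (1) gives $\pi_D(S)\ge e^{-\Lambda}$. Hence $\mu^\star\le C\nu$.

Let $\dot D$ be the derivative of $D_\theta$ in a unit direction, and put $\dot K=(x^\top\dot Dy)K_D$. By Danskin's theorem, the corresponding derivative of $h$ is

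$$\iint\dot K\,(d\mu\,d\mu-d\mu^\star d\mu^\star)=2\iint\dot K\,d\mu^\star d\sigma+\iint\dot K\,d\sigma\,d\sigma.\tag{13}$$

**The linear term.** Define $u(x)=\int e^{x^\top Dy}d\sigma(y)$ on all of $\mathbb R^d$. Then

$$\Big|\iint\dot K\,d\mu^\star d\sigma\Big|=\Big|\int_Sx^\top\dot DD^{-1}\nabla u\,d\mu^\star\Big|\le C\|\nabla u\|_{L^2(\nu)}.$$

The tangential part of $\nabla u$ is $\nabla_Su=\nabla_Sm_{D,\mu}$. It remains to bound the normal part $\partial_ru$.

Put $Q=D^{-2}$ and $q=\nabla u^\top Q\nabla u$. Since $|y|=1$, we have $\operatorname{div}(Q\nabla u)=u$. This gives the Rellich identity

$$\operatorname{div}\big[2(x\cdot\nabla u)Q\nabla u-(q+u^2)x\big]=(2-d)q-d\,u^2\le0.$$

On $S$, the normal component of the field in brackets is $(\partial_ru)^2x^\top Qx-\nabla_Su^\top Q\nabla_Su-u^2$. The divergence theorem yields

$$\Lambda^{-2}\|\partial_ru\|^2_{L^2(\nu)}\le\lambda^{-2}\|\nabla_Su\|^2_{L^2(\nu)}+\|u\|^2_{L^2(\nu)}.$$

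Moreover, $\int u\,d\mu^\star=\int m_{D,\mu^\star}d\sigma=0$. Together with $\mu^\star\le C\nu$ and Poincaré's inequality, this gives $\|u\|_{L^2(\nu)}\le C\|\nabla_Su\|_{L^2(\nu)}$. The linear term is therefore bounded by the first term of (6).

**The quadratic term.** We use the tensor expansion from Anonymous (2026, Appendix E). Let $T_n=\int(D^{1/2}x)^{\otimes n}d\sigma$ and $e_n=\|T_n\|^2/n!$. Then $h=\sum_ne_n$ and $e_n\le4\Lambda^n/n!$. Letting $D^{-1/2}\dot DD^{-1/2}$ act on the first tensor factor, we obtain

$$\Big|\iint\dot K\,d\sigma\,d\sigma\Big|=\Big|\sum_{n\ge1}\frac{\langle T_n,(D^{-1/2}\dot DD^{-1/2}\otimes\mathrm{Id})T_n\rangle}{(n-1)!}\Big|\le\frac{L_D}\lambda\sum_nn\,e_n.$$

This vanishes if $h=0$. Otherwise Jensen's inequality, with weights $e_n/h$, gives

$$\sum_nn\,e_n\le h\log\Big(\frac1h\sum_n\exp(n)\,e_n\Big)\le h\log(C_0/h).$$

Substitution in (13) proves (6). □

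## B PROOF OF THEOREM 3.2

All constants in this appendix are absolute. We allow $\kappa$ to be complex.

At $\theta=0$ the kernel is $\exp(\cos(x-y)+\kappa\cos(x+y))$. Let $K$ be its integral operator with respect to $\nu$, acting on $\pi$-periodic functions $f=\sum_{n\in\mathbb Z}f_ne^{2inx}$. The modified Bessel expansion $e^{z\cos x}=\sum_jI_j(z)e^{ijx}$ gives its matrix:

$$K_{nl}=I_{n+l}(1)\,I_{n-l}(\kappa).$$

Put $\gamma_n=I_{2n}(1)$ and $\Gamma=\operatorname{diag}(\gamma_n)$. For $j\ge0$ and $|\kappa|\le1$, the power series of $I_j=I_{-j}$ gives

$$\frac{2^{-j}}{j!}\le I_j(1)\le\frac{e^{1/4}2^{-j}}{j!},\qquad|I_j(\kappa)|\le|\kappa|^jI_j(1),\qquad I_{j+1}(1)\le\frac{I_j(1)}{2(j+1)}.\tag{14}$$

In particular, $\gamma_n$ decreases in $|n|$, and $|n|\sqrt{\gamma_n}$ decreases for $|n|\ge1$.

For $A\ge1$ we use the Banach algebra norm $\|f\|_A=\sum_n|f_n|A^{|n|}$. The induced norm of a matrix $X$ is $\sup_l\sum_n|X_{nl}|A^{|n|-|l|}$, which is monotone in the moduli of the entries. We write $s=A|\kappa|$ and always assume that $s$ is below a small absolute constant.

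### B.1 Factorization of the kernel

**Lemma B.1.** *There are matrices $X,Y$, holomorphic in $\kappa$ and independent of $A$, such that*

$$K(1+X)=(1+Y)\Gamma,\qquad\|X\|_A+\|Y\|_A+\|Z\|_A\le Cs,$$

*where $Z_{nl}=(n/l)Y_{nl}$ for $l\ne0$ and $Z_{n0}=0$. For real $\kappa$, these matrices preserve real functions, and $K\succeq\Gamma/2$ on $\pi$-periodic functions in $L^2(\nu)$.*

*Proof.* Write $\Gamma^{-1/2}K\Gamma^{-1/2}=1+H$. Then $H_{nn}=I_0(\kappa)-1$. For $n\ne l$, let $n_+\ge n_-$ be the numbers $|n|,|l|$ in decreasing order, and put $j=n_+-n_-$. We have

$$\frac{(2n_+)!\,(2n_-)!}{((n_++n_-)!)^2}=\prod_{q=1}^j\Big(1+\frac j{2n_-+q}\Big)\le\binom{2j}j\le4^j.$$

Since $\{|n+l|,|n-l|\}=\{n_++n_-,j\}$, (14) gives

$$|H_{nl}|\le e^{1/2}|\kappa|^{|n-l|}\,\frac{2^{-j}\sqrt{(2n_+)!\,(2n_-)!}}{j!\,(n_++n_-)!}\le2|\kappa|^{|n-l|}.$$

Thus $\|H\|_A\le Cs$. For real $\kappa$, the matrix $H$ is real and symmetric, so Schur's test gives $1+H\succeq1/2$.

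We now apply the Gohberg–Krein method of triangular factorization. Let $\Pi$ keep the entries with $|n|<|l|$. It does not increase norms. The equation $\tilde X=-\Pi(H+H\tilde X)$ is therefore solved by a Neumann series, with $\|\tilde X\|_A\le Cs$. The matrix

$$\tilde Y=(1+H)(1+\tilde X)-1$$

is supported on $|n|\ge|l|$ and has norm at most $Cs$. Set

$$X=\Gamma^{-1/2}\tilde X\Gamma^{1/2},\qquad Y=\Gamma^{1/2}\tilde Y\Gamma^{-1/2}.$$

The factorization holds entry by entry. The supports of $\tilde X,\tilde Y$ and the monotonicity noted after (14) give

$$|X_{nl}|\le|\tilde X_{nl}|,\qquad |Y_{nl}|\le|\tilde Y_{nl}|,\qquad|Z_{nl}|\le|\tilde Y_{nl}|.$$

For real $\kappa$, all these matrices are real and invariant under $(n,l)\mapsto(-n,-l)$. Hence they preserve real functions. □

### B.2 Continuation of the equilibrium

**Lemma B.2.** *There is a holomorphic family $p=p(\kappa)$ with $Kp=\gamma_0$ and $\|p-1\|_A\le Cs$. For real $\kappa$, the density of $\mu_0^\star$ is $p/p_0$.*

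*Proof.* Consider $\operatorname{div}(D_0^{-2}\nabla)-1$ on the unit disc. At $\kappa=0$ it is an isomorphism from $W^{2,2}\cap W_0^{1,2}$ to $L^2$. By a Neumann series, it has a bounded holomorphic inverse for $|\kappa|\le\kappa_1$, for some $\kappa_1>0$.

Define $p_n(\kappa)=\gamma_0v_f(0)$ with $f=e^{-2inx}$. The harmonic extension of $f$ has $W^{2,2}$ norm at most $C(1+n^2)$, and $W^{2,2}$ embeds in the continuous functions. Thus $p_n$ is holomorphic and $|p_n|\le C(1+n^2)$.

For real $\kappa$, (1) identifies the $p_n$ as the Fourier coefficients of $\gamma_0\pi_{D_0}$, which is $\pi$-periodic by symmetry. Hence $\sum_lK_{nl}p_l=\gamma_0\mathbf 1_{n=0}$. The sum converges uniformly in $\kappa$, so this identity extends to complex $\kappa$.

We claim that the Taylor coefficient $p_n^{(j)}$ of order $j$ vanishes when $|n|>j$. For such $n$, the coefficient of $\kappa^j$ in the preceding identity reads

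$$\gamma_np_n^{(j)}+\sum_{q<j}\sum_lK_{nl}^{(j-q)}p_l^{(q)}=0.$$

By induction on $j$, a nonzero term of the double sum would need $|n-l|\le j-q$ and $|l|\le q$. This is impossible, which proves the claim.

Also $p_0(0)=1$. Schwarz's lemma now gives $|p_0-1|\le C|\kappa|$ and $|p_n|\le C(1+n^2)(|\kappa|/\kappa_1)^{|n|}$. Summing proves the norm bound. □

### B.3 Existence of waves, uniformly in the speed

Fix $\omega\in(0,1]$. We solve

$$\frac m\rho=m+\frac{m'}\omega,\qquad m=K\rho.\tag{15}$$

Define

$$U\tau=\tau_0p+(1+X)(\tau-\tau_0),\qquad M=\operatorname{diag}\Big(\frac{2in\gamma_n}{\omega\gamma_0}\Big).$$

By Lemmas B.1 and B.2,

$$\|U-1\|_A\le Cs,\qquad\|KU\|_A\le C,\qquad(KU\tau)'=\omega\gamma_0(1+Z)M\tau .$$

With $\rho=p+U\tau$ we have $m=\gamma_0+KU\tau$. Equation (15) becomes $(1+Z)M\tau=(m/\gamma_0)(1/\rho-1)$, or equivalently

$$(1+M)\tau=(1-p)+(1-U)\tau-ZM\tau+\frac{(\rho-1)^2}\rho-\frac{(KU\tau)(\rho-1)}{\gamma_0\rho}.\tag{16}$$

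The entries of $M$ are purely imaginary. Hence $(1+M)^{-1}$ and $M(1+M)^{-1}$ have norm at most one, for every $\omega$.

Regard the right side of (16) as a function $\Phi(f)$ of $f=(1+M)\tau$. Then $\|\Phi(0)\|_A\le Cs$. On a ball of small radius $r_0$, the Lipschitz constant of $\Phi$ is at most $C(s+r_0)$. Taking $r_0$ and then $s$ small, we obtain a fixed point of norm at most $Cs$.

The Picard iterates starting at $0$ are independent of $A$, holomorphic in $\kappa$, and real for real $\kappa$. They converge uniformly, so $\rho$ has the same properties, and $\rho=1$ at $\kappa=0$. We fix $\kappa_0\le1$, independent of $\omega$, such that all preceding estimates apply and

$$\|\rho-1\|_A\le\tfrac18,\qquad\|p-1\|_A\le\tfrac18\qquad\text{whenever }A\ge1,\ A|\kappa|\le\kappa_0.\tag{17}$$

Put

$$\rho^\omega=\rho/\rho_0,\qquad\sigma=\rho/\rho_0-p/p_0.$$

For real $\kappa$, both normalized densities lie in $[7/9,9/7]$. Equation (15) says $\rho(\omega+m'/m)=\omega$. Thus $\rho$ is smooth and $-\omega\rho'=(\rho m'/m)'$. Normalizing $\rho$ leaves $m'/m$ unchanged. By rotation equivariance, $\rho^\omega(x-\omega t)$ solves the token equation, and its gap is constant.

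Finally, (15) gives $|m'|\le C\omega$. Since $\sigma$ has mean zero,

$$h^\omega=\rho_0^{-1}\int m\,\sigma\,d\nu\le C\omega .$$

It remains to choose $\kappa$ so that the lower bound in (8) holds.

### B.4 Leading coefficients in the anisotropy

Consider holomorphic families $f(\kappa)$ for which $\|f(\kappa)\|_{\kappa_0/|\kappa|}$ is bounded on $0<|\kappa|<\kappa_0$. They form an algebra. By (17), it contains $\rho^{\pm1}$, $p^{\pm1}$, $m$ and $\sigma$, with bounds independent of $\omega$. For such a family, $|f_n(\kappa)|\le C(|\kappa|/\kappa_0)^{|n|}$. Define the power series

$$f^\flat(\zeta)=\sum_{n\ge0}f_n^\flat\zeta^n,\qquad f_n^\flat=\lim_{\kappa\to0}\kappa^{-n}f_n(\kappa),$$

so that $|f^\flat_n|\le C\kappa_0^{-n}$.

For $n\ge0$, the term with index $l$ in $(fg)_n$ or $(Kf)_n$ vanishes to order at least $|n-l|+|l|$. This exceeds $n$ unless $0\le l\le n$. Therefore

$$(fg)^\flat=f^\flat g^\flat,\qquad(Kf)^\flat=kf^\flat,\qquad k_{nl}=\frac{2^{l-n}I_{n+l}(1)}{(n-l)!}\mathbf 1_{0\le l\le n}.$$

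By (14) and the binomial theorem,

$$\sum_lk_{nl}\le\frac2{(2n)!}.\tag{18}$$

The triangular matrix $k$ is invertible on formal power series. Put $P=k^{-1}1$, so that $p^\flat=\gamma_0P$.

**Lemma B.3.** *For all sufficiently large $n$, the coefficient of $\zeta^n$ in $1/P$ is at least $1$.*

*Proof.* We diagonalize $k$ by a limiting form of Whittaker's integral equation for Mathieu functions. The recurrence $I_{j-1}(1)-I_{j+1}(1)=2jI_j(1)$ gives

$$4(n^2-l^2)k_{nl}=k_{n-1,l}-k_{n,l+1}.$$

Thus $k$ commutes with $4(\zeta\partial_\zeta)^2-\zeta$. The latter operator is triangular with distinct diagonal entries $4j^2$. By Bessel's equation, its eigenvectors are $I_{2j}(\sqrt\zeta)$, $j\ge0$. They are therefore eigenvectors of $k$, with eigenvalues $k_{jj}=I_{2j}(1)$.

Let $\alpha_0=1$ and $\alpha_j=2$ for $j\ge1$. The Bessel expansion at $x=\pi/2$ reads $1=\sum_j\alpha_j(-1)^jI_{2j}(\sqrt\zeta)$. Hence

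$$P=\sum_{j\ge0}\alpha_j(-1)^j\frac{I_{2j}(\sqrt\zeta)}{I_{2j}(1)}=\sum_{j\ge0}\alpha_j(-\zeta)^j\,\mathbb E\,\zeta^{N_j},$$

where the random integers $N_j\ge0$ have laws

$$\mathbb P(N_j=q)\propto\frac{4^{-q}}{q!\,(2j+q)!}.$$

The ratio $\mathbb P(N_{j+1}=q)/\mathbb P(N_j=q)$ decreases in $q$, so $N_j$ is stochastically decreasing in $j$. Also $q\,\mathbb P(N_j=q)=\mathbb P(N_j=q-1)/(4(2j+q))$ for $q\ge1$, which gives

$$\mathbb EN_j\le\frac1{4(2j+1)}.$$

Write $\mathbb E\zeta^{N_j}=1-(1-\zeta)Q_j$, with $Q_j=\sum_{q\ge0}\mathbb P(N_j>q)\zeta^q$. Since $\sum_j\alpha_j(-\zeta)^j=(1-\zeta)/(1+\zeta)$, we obtain

$$P=\frac{1-\zeta}{1+\zeta}(1-\Psi),\qquad\Psi=Q_0-\zeta(2Q_1-Q_0)+2\sum_{j\ge2}(-\zeta)^j(Q_j-Q_{j-1}).$$

The coefficients of $Q_j$ are nonnegative, decrease in $j$, and sum to $\mathbb EN_j$. In the $\ell^1$ norm of coefficients, we thus have $\|2Q_1-Q_0\|\le\|Q_0\|$, and the norms in the last sum telescope. Hence

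$$\|\Psi\|\le2\,\mathbb EN_0+2\,\mathbb EN_1\le\tfrac23.$$

It follows that $(1+\zeta)/(1-\Psi)$ has absolutely summable real coefficients, with sum $2/(1-\Psi(1))\ge6/5$. The coefficients of $1/P$ are their partial sums. □

### B.5 The lower bound on the lag

By (15) and (18), there is $C_2\ge1$ such that, for all $n\ge1$,

$$\big|(m/\rho)_n^\flat\big|=\Big|1+\frac{2in}\omega\Big|\,\big|(k\rho^\flat)_n\big|\le\frac{C_2^n}{\omega\,(2n)!}.$$

Let $n$ be the least positive integer for which the right side is at most $1/2$. Then $n\to\infty$ as $\omega\to0$. Minimality, Stirling's formula and (14) give, for small $\omega$,

$$n\le C\frac{\log(1/\omega)}{\log\log(1/\omega)},\qquad\gamma_n\ge\frac{4^{-n}}{(2n)!}\ge C^{-n}\omega.\tag{19}$$

Since $(\gamma_0/p)^\flat=1/P$, Lemma B.3 shows that $|(m/\rho-\gamma_0/p)^\flat_n|\ge1/2$ for small $\omega$. On the other hand,

$$\frac m\rho-\frac{\gamma_0}p=\frac{K(\rho-p)}\rho-\frac{\gamma_0(\rho-p)}{\rho\,p}.$$

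We have $(\rho-p)^\flat=\sigma^\flat$, because $\rho_0,p_0\to1$ as $\kappa\to0$. Taking leading coefficients and using (18), we obtain

$$\tfrac12\le C^n\max_{0\le l\le n}|\sigma_l^\flat| .$$

Fix $l\le n$ with $|\sigma^\flat_l|\ge C^{-n}$.

The function $\sigma_l(\kappa)$ is holomorphic on $|\kappa|<\kappa_0$ and bounded by $1$ there, by (17). Its Taylor coefficient of order $l$ is $\sigma_l^\flat$. Cauchy's estimate gives

$$\max_{|\kappa|=\kappa_0/8}|\sigma_l|\ge(\kappa_0/8)^l|\sigma_l^\flat|\ge C^{-n}.$$

Apply the two-constants theorem (Ransford, 1995, Section 4.3) in the disc $|\kappa|<\kappa_0$ slit along $[\kappa_0/4,\kappa_0/2]$. On the circle $|\kappa|=\kappa_0/8$, the harmonic measure of the slit is at least an absolute constant $\vartheta>0$. Hence

$$\max_{|\kappa|=\kappa_0/8}|\sigma_l|\le\Big(\max_{\kappa\in[\kappa_0/4,\,\kappa_0/2]}|\sigma_l|\Big)^\vartheta.$$

After enlarging $C$, some real $\kappa\in[\kappa_0/4,\kappa_0/2]$ therefore satisfies $|\sigma_l(\kappa)|\ge C^{-n}$. For this $\kappa$, (3), Lemma B.1 and (19) give

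$$h^\omega=\langle\sigma,K\sigma\rangle_{L^2(\nu)}\ge\tfrac12\gamma_l|\sigma_l|^2\ge\tfrac12\gamma_n|\sigma_l|^2\ge C^{-n}\omega .$$

The bound on $n$ in (19) completes the proof of (8). □

## C PROOF OF THEOREM 4.1

### C.1 Loss and lag inequalities

Write $g_t=\|\nabla\mathcal L(\theta_t)\|^2$. Polarization and part 3 of Assumption 2.1 give

$$\frac d{dt}\mathcal L(\theta_t)=-\frac{\eta_t}2\big(g_t+\|\mathcal I\|^2-\|\mathcal I-\nabla\mathcal L\|^2\big)\le-\frac{\eta_t}2g_t-\frac{\|\dot\theta_t\|^2}{2\eta_t}+\frac{C_{\mathcal I}^2}2\eta_th_t.\tag{20}$$

Let $\ell_t=\log(e+t)$. The inequality $\log y\le y$ implies $h\log(C_0/h)\le\ell_th+C_0/(e+t)$. By (5) and Lemma 3.1,

$$\|\partial_\theta h(\mu_t,\theta_t)\|\le C\ell_t\sqrt{J_t}+\frac C{1+t}.$$

Insert this in (4), apply Young's inequality, and use (5) again. For some $C_1\ge1$,

$$\dot h_t\le-\frac a2h_t^2+C_1\ell_t^2\|\dot\theta_t\|^2+\frac1{(1+t)^2}.\tag{21}$$

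### C.2 A weighted Lyapunov function

Set

$$w_t=\frac1{2C_1\ell_t^2\eta_t},\qquad V_t=\mathcal L(\theta_t)-\inf\mathcal L+w_th_t\ge0.$$

Then $\dot w_t\le w_t/(1+t)$. The terms in $\|\dot\theta_t\|^2$ from (20) and (21) cancel, leaving

$$\dot V_t\le-\frac{\eta_t}2g_t+\Big(\frac{C_{\mathcal I}^2}2\eta_t+\frac{w_t}{1+t}\Big)h_t-\frac{aw_t}2h_t^2+\frac{w_t}{(1+t)^2}.$$

Maximizing the quadratic expression in $h_t$ gives

$$\dot V_t\le-\frac{\eta_t}2g_t+C\ell_t^2\eta_t^3+\frac C{\eta_t(1+t)^2}.\tag{22}$$

### C.3 Integration

Since $h_0\le e^\Lambda$, we have $V_0\le\Delta_0+C/\eta_0$. The last term of (22) has integral at most $C/((1-\delta)\eta_0)$. Integrating over $[0,T]$ and using $\eta_t\ge\eta_T$ proves (9).

The integral in (9) is $O(T^{1-3\delta}\log^2T)$ for $\delta<1/3$, is $O(\log^3T)$ for $\delta=1/3$, and is bounded for $\delta>1/3$. Since $T\eta_T\asymp T^{1-\delta}$, the three rates follow.

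For a constant learning rate $\eta$, repeat the argument with $e+t$ replaced by $e+\eta^{-2}$. Then $\ell=\log(e+\eta^{-2})$ and $w$ are constant, and the last term of (21) becomes $\eta^4$. Inequality (22) becomes

$$\dot V_t\le-\frac\eta2g_t+C\ell^2\eta^3 .$$

Integrating and dividing by $\eta T/2$ gives $\limsup_{T\to\infty}G(T)\le C\ell^2\eta^2$. □
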